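# A short analysis of a primal-dual interior-point method with full-Newton step for semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of Touil's iteration bound for the full Nesterov–Todd (NT) step method for semidefinite optimization based on $\psi(t)=t^{q/2}$. The bound is $\mathscr O\big(q^3\sqrt n\log\frac{\langle X^0,S^0\rangle}{\epsilon}\big)$. It applies to integers $q\ge2$, with Touil's default parameters and a strictly feasible starting point in the prescribed neighborhood of the central path. The proof compares the NT step, one eigenvalue at a time, with Newton's iteration for $t^q=1$. It also allows a larger update parameter, with which the factor $q^3$ becomes $q$ for the same starting points.

**Keywords** Semidefinite optimization · Primal-dual interior-point methods · Full-NT step · Complexity analysis

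**Mathematics Subject Classification** 90C22 · 90C51

## 1 Introduction

Interior-point methods became a central tool of linear optimization (LO) after Karmarkar's paper [7], and were later carried over to semidefinite optimization (SDO); see [9]. In 2003, Darvay [3] obtained new search directions for LO by applying a function $\psi$ to the centering equation before linearizing it. He took $\psi(t)=\sqrt t$, and Wang and Bai [12] analyzed the same choice for SDO. The choice $\psi(t)=t$ gives the classical NT direction [10], whose full-step analysis is presented in [9] and sharpened in [13].

Kheirfam and Nasrollahi [8] studied the family $\psi(t)=t^{q/2}$ for LO, and Grimes and Achache [5] used $q=5$ for monotone linear complementarity problems. General classes of transformations for complementarity problems are treated in [4, 6].

Recently, Touil [11] extended the family $t^{q/2}$ to SDO, with the threshold and update parameters

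$$\tau=\frac{2}{(q-1)^2+2},\qquad \theta=\frac{1}{((2q-1)^3-5q)\sqrt n}. \tag{1.1}$$

These values are admissible for integers $q\ge2$; for $q=1$, the value of $\theta$ is negative. The main result [11, Theorem 4.9] states that, from a strictly feasible point with proximity less than $\tau$, the method finds an $\epsilon$-optimal solution in $\mathscr O\big(q^3\sqrt n\log\frac{\langle X^0,S^0\rangle}{\epsilon}\big)$ iterations. (That theorem is printed with $\epsilon$ outside the logarithm. We prove the intended form, which agrees with the abstract of [11].)

We prove this result for the same algorithm, proximity measure and parameters. The idea is to write the scaled new iterates as $W+R$ and $W-R$. Their midpoint $W$ is the result of one Newton step for $t^q=1$, so a single scalar inequality controls it. The matrix $R$ can only lower the eigenvalues of the product $(W+R)(W-R)$, and it lowers them by exactly $\|R\|_F^2$ in total. Strict feasibility, quadratic convergence and the duality gap estimate then follow together.

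Two ingredients come from earlier work. The use of the difference of the scaled directions is standard in Darvay's technique [3, 11, 12]. The eigenvalue comparison is the arithmetic-geometric mean inequality of Bhatia and Kittaneh [2], for which we include a short minimax proof (compare [1]). No lemma from the interior-point literature is assumed.

Section 2 introduces the problem, the search direction and the scalar inequality. Section 3 states the algorithm, and Sect. 4 proves the iteration bounds. Section 5 compares the argument with that of [11], and Sect. 6 concludes.

### 1.1 Notations and terminology

The space $\mathbb S^n$ of real symmetric $n\times n$ matrices carries the inner product $\langle A,B\rangle=\mathrm{tr}(AB)$ and the Frobenius norm $\|\cdot\|_F$. We write $A\succ B$ ($A\succeq B$) when $A-B$ is positive definite (semidefinite). If $M$ has real eigenvalues, $\lambda_i(M)$ is the $i$-th largest. Scalar functions act on symmetric matrices through their eigenvalues. In the $\mathscr O$-bounds, the constants are absolute and $\epsilon\le\frac12\langle X^0,S^0\rangle$ is understood.

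Unless stated otherwise, $q\ge2$ is a real number, and

$$p:=q-1\ge1.$$

## 2 The SDO problem and preliminaries

### 2.1 The central path in SDO

Let $C\in\mathbb S^n$ and $b\in\mathbb R^m$, and let $A_1,\dots,A_m\in\mathbb S^n$ be linearly independent. The primal and dual problems are

$$(P)\quad \min\{\langle C,X\rangle:\ \langle A_j,X\rangle=b_j\ (1\le j\le m),\ X\succeq0\},$$

$$(D)\quad \max\Big\{b^Ty:\ \sum_{j=1}^m y_jA_j+S=C,\ S\succeq0\Big\}.$$

A feasible triple $(X,y,S)$ has duality gap $\langle C,X\rangle-b^Ty=\langle X,S\rangle$. It is *$\epsilon$-optimal* if this gap is at most $\epsilon$, and *strictly feasible* if $X,S\succ0$. The *central path* consists of the strictly feasible triples with $XS=\mu I$ for some $\mu>0$.

### 2.2 The search direction

For a strictly feasible triple and $\mu>0$, the NT scaling is

$$P=\Big[X^{\frac12}\big(X^{\frac12}SX^{\frac12}\big)^{-\frac12}X^{\frac12}\Big]^{\frac12},\qquad V=\frac{P^{-1}XP^{-1}}{\sqrt\mu}=\frac{PSP}{\sqrt\mu}\succ0.$$

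Put $\overline A_j=PA_jP/\sqrt\mu$ and

$$\varphi(t)=\frac{t-t^{-p}}{q},\qquad t>0.$$

The scaled direction associated with $\psi(t)=t^{q/2}$ is defined, as in [11, (2.12)–(2.13)], by

$$\begin{cases}\langle\overline A_j,D_X\rangle=0,\quad 1\le j\le m,\\[2pt] \sum_j\Delta y_j\overline A_j+D_S=0,\\[2pt] D_X+D_S=\frac2q(V^{1-q}-V)=-2\varphi(V).\end{cases}\tag{2.1}$$

This system splits $-2\varphi(V)$ into a component $D_S$ in the span of the $\overline A_j$ and a component $D_X$ orthogonal to that span. Hence it has a unique solution, and $\langle D_X,D_S\rangle=0$. The full step is

$$X_+=\sqrt\mu\,P(V+D_X)P,\qquad y_+=y+\Delta y,\qquad S_+=\sqrt\mu\,P^{-1}(V+D_S)P^{-1}.\tag{2.2}$$

By the first two equations of (2.1), it preserves the equality constraints of $(P)$ and $(D)$.

We use the proximity measure of [11]. Since $V^2$ is similar to $XS/\mu$, it can be written as

$$\sigma(X,S;\mu)=\tfrac12\|D_X+D_S\|_F=\Big(\sum_{i=1}^n\varphi(v_i)^2\Big)^{\frac12},\qquad v_i=\sqrt{\lambda_i(XS/\mu)}.\tag{2.3}$$

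The function $\varphi$ is increasing, and $\varphi(1)=0$. The map $t\mapsto t-\varphi(t)$ is Newton's iteration for $t^q=1$, and the following lemma contains what we need about it.

**Lemma 2.1** *Let $t>0$, $d=\varphi(t)$ and $w=t-d$. Then*

$$w\ge1,\qquad w^2\le1+p^2d^2,\qquad \varphi(w)\le\frac{p^2}{q}\,d^2.$$

*Proof* The weighted arithmetic-geometric mean inequality gives $w=(pt+t^{-p})/(p+1)\ge1$. Since $t=w+d$, convexity of the $p$-th power gives $t^p\ge w^{p-1}(w+pd)$. Multiplying by $t^{-p}=w-pd>0$, we obtain $1\ge w^{p-1}(w^2-p^2d^2)$, that is,

$$w^2-w^{1-p}\le p^2d^2.$$

The left side is at least $w^2-1$. It also equals $qw\varphi(w)$, which is at least $q\varphi(w)$. □

## 3 The full-Newton step algorithm

The method of [11] is as follows. Its default parameters are those in (1.1).

**Algorithm 1**

> **Input:** $\epsilon>0$; $\theta,\tau\in(0,1)$; a strictly feasible $(X^0,y^0,S^0)$ with $\sigma(X^0,S^0;\mu^0)<\tau$, where $\mu^0=\langle X^0,S^0\rangle/n$.
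>
> Set $(X,y,S):=(X^0,y^0,S^0)$ and $\mu:=\mu^0$.
>
> **While** $\langle X,S\rangle>\epsilon$:
>
> 1. Solve (2.1).
> 2. Replace $(X,y,S)$ by $(X_+,y_+,S_+)$ from (2.2).
> 3. Replace $\mu$ by $(1-\theta)\mu$.

## 4 Analysis of the algorithm

The first lemma reduces the analysis to scalars. Its assertion $r_i\ge0$ is the Bhatia–Kittaneh inequality [2].

**Lemma 4.1** *Let $W,R\in\mathbb S^n$ satisfy $W\pm R\succ0$. Then*

$$\lambda_i\big((W+R)(W-R)\big)=\lambda_i(W)^2-r_i,\qquad\text{where } r_i\ge0\ \text{ and }\ \sum_{i=1}^n r_i=\|R\|_F^2.$$

*Proof* Put $A=W+R$ and $B=W-R$, so that $W=\frac12(A+B)\succ0$. For $x\ne0$, the Cauchy–Schwarz inequality and the scalar arithmetic-geometric mean inequality give

$$\frac{x^TAx}{x^TB^{-1}x}\le\frac{(x^TAx)(x^TBx)}{(x^Tx)^2}\le\Big(\frac{x^TWx}{x^Tx}\Big)^2.$$

Under the substitution $x=B^{1/2}z$, the left side is the Rayleigh quotient of $B^{1/2}AB^{1/2}$, which is similar to $AB$. The Courant–Fischer minimax formula therefore yields $\lambda_i(AB)\le\lambda_i(W)^2$. The differences add up to $\mathrm{tr}(W^2)-\mathrm{tr}(AB)=\mathrm{tr}(R^2)$. □

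The next lemma describes the effect of one full step.

**Lemma 4.2** *Let $(X,y,S)$ be strictly feasible, and suppose that $\sigma:=\sigma(X,S;\mu)$ satisfies $p\sigma^2\le\frac23$. Then $(X_+,y_+,S_+)$ is strictly feasible, and*

$$\langle X_+,S_+\rangle\le\mu\big(n+q(q-2)\sigma^2\big),\qquad \sigma(X_+,S_+;\mu)\le p\sigma^2.$$

*Proof* Set $W=V-\varphi(V)$ and $R=\frac12(D_X-D_S)$. By (2.1),

$$V+D_X=W+R,\qquad V+D_S=W-R.$$

Lemma 2.1 gives $W\succeq I$, and the orthogonality of $D_X$ and $D_S$ gives $\|R\|_F=\sigma<1$. Hence $W\pm R\succ0$, and strict feasibility follows from (2.2).

Write $w_i=\lambda_i(W)=t_i-d_i$, where $t_1,\dots,t_n$ are the eigenvalues of $V$ in a suitable order and $d_i=\varphi(t_i)$. Let $u_i=\sqrt{\lambda_i(X_+S_+/\mu)}$. By (2.2), $X_+S_+/\mu$ is similar to $(W+R)(W-R)$. Thus Lemma 4.1 and (2.3) give

$$u_i^2=w_i^2-r_i,\qquad r_i\ge0,\qquad \sum_i r_i=\sum_i d_i^2=\sigma^2.\tag{4.1}$$

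Summing over $i$ and using $w_i^2\le1+p^2d_i^2$, we get $\langle X_+,S_+\rangle/\mu\le n+(p^2-1)\sigma^2$. This is the first inequality, since $p^2-1=q(q-2)$.

From (4.1) and $w_i\ge1$ we also have $\sqrt{1-r_i}\le u_i\le w_i$. As $\varphi$ is increasing, the upper bound and Lemma 2.1 give

$$\varphi(u_i)\le\varphi(w_i)\le\frac{p^2}{q}\,d_i^2,$$

while the lower bound gives

$$-\varphi(u_i)\le\frac{1-(1-r_i)^{q/2}}{q(1-r_i)^{p/2}}\le\frac{r_i}{2\sqrt{1-pr_i}}\le\frac{\sqrt3}{2}\,r_i.$$

Here we used Bernoulli's inequality with the exponents $q/2\ge1$ and $p\ge1$, and then $pr_i\le p\sigma^2\le\frac23$. One of these two estimates bounds $|\varphi(u_i)|$, so

$$\sigma(X_+,S_+;\mu)^2\le\frac{p^4}{q^2}\sum_i d_i^4+\frac34\sum_i r_i^2\le\Big(\frac{p^4}{q^2}+\frac34\Big)\sigma^4\le p^2\sigma^4.$$

The last step holds because $p^2-p^4/q^2=(p/q)^2(2p+1)\ge\frac34$. □

It remains to account for the update of $\mu$.

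**Lemma 4.3** *For $X,S\succ0$, $\mu>0$ and $0<\theta<1$,*

$$\sigma\big(X,S;(1-\theta)\mu\big)\le\frac{\sigma(X,S;\mu)+\theta\sqrt n}{1-\theta}.$$

*Proof* The update multiplies each $v_i$ in (2.3) by $c=(1-\theta)^{-1/2}>1$. If $0<t<1$, then $\varphi(t)\le\varphi(ct)\le\varphi(c)$. If $t\ge1$, then

$$0\le\varphi(ct)=c\varphi(t)+t^{-p}\varphi(c)\le c\varphi(t)+\varphi(c).$$

The first inequality of Lemma 2.1 says that $\varphi(c)\le c-1$. In both cases, therefore, $|\varphi(ct)|\le c|\varphi(t)|+c-1$. By the triangle inequality in $\mathbb R^n$, the new proximity is at most $c\,\sigma(X,S;\mu)+(c-1)\sqrt n$. The claim follows from $c\le1/(1-\theta)$. □

We can now bound the number of iterations.

**Theorem 4.4** *Let $q\ge2$, and suppose that*

$$0<\tau\le\frac{2}{3(q-1)},\qquad 0<\theta\le\frac{\tau}{5\sqrt n}.\tag{4.2}$$

*Let $(X^0,y^0,S^0)$ be strictly feasible with $\sigma(X^0,S^0;\mu^0)<\tau$, where $\mu^0=\langle X^0,S^0\rangle/n$, and let $0<\epsilon<\langle X^0,S^0\rangle$. Then every iterate of Algorithm 1 is strictly feasible and satisfies $\sigma(X^k,S^k;\mu^k)<\tau$, where $\mu^k=(1-\theta)^k\mu^0$. The algorithm returns an $\epsilon$-optimal solution after at most*

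$$1+\left\lceil\frac1\theta\log\frac{\mu^0\big(n+q(q-2)\tau^2\big)}{\epsilon}\right\rceil\le1+\left\lceil\frac1\theta\log\frac{2\langle X^0,S^0\rangle}{\epsilon}\right\rceil\tag{4.3}$$

*iterations.*

*Proof* Suppose that the $k$-th iterate is strictly feasible and has proximity $\sigma<\tau$. By (4.2), we have $p\sigma^2<\frac23\tau<\frac23$ and $\theta\le\frac2{15}$. Lemmas 4.2 and 4.3 show that the next iterate is strictly feasible and that

$$\sigma(X^{k+1},S^{k+1};\mu^{k+1})\le\frac{p\sigma^2+\theta\sqrt n}{1-\theta}<\frac{\frac23\tau+\frac15\tau}{\frac{13}{15}}=\tau.$$

The first assertion follows by induction. Lemma 4.2 also gives

$$\langle X^{k+1},S^{k+1}\rangle\le\mu^k\big(n+q(q-2)\tau^2\big)\le e^{-k\theta}\mu^0\big(n+q(q-2)\tau^2\big),$$

which proves the first bound in (4.3). The second follows from $q(q-2)\tau^2\le p^2\tau^2<1\le n$. □

The main theorem of [11] is a special case.

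**Corollary 4.5** (Theorem 4.9 and Corollary 4.10 of [11]) *Let $q\ge2$ be an integer, and let $\tau$ and $\theta$ be given by (1.1). From any strictly feasible point with $\sigma(X^0,S^0;\mu^0)<\tau$, Algorithm 1 finds an $\epsilon$-optimal solution in*

$$\mathscr O\Big(q^3\sqrt n\,\log\frac{\langle X^0,S^0\rangle}{\epsilon}\Big)$$

*iterations. If $X^0=S^0=I$, this is $\mathscr O\big(q^3\sqrt n\log\frac n\epsilon\big)$.*

*Proof* Since $p$ is an integer, $p^2+2-3p=(p-1)(p-2)\ge0$. Hence $\tau\le\frac2{3p}$. Moreover,

$$\frac1{\theta\sqrt n}=8p^3+12p^2+p-4\ge12p^2\ge4(p^2+2)=\frac8\tau.$$

Thus (4.2) holds, and the result follows from (4.3) and $1/\theta\le8q^3\sqrt n$. □

Taking the largest parameters allowed by (4.2) gives a better bound. For integer $q$, this choice accepts every starting point that Corollary 4.5 accepts.

**Corollary 4.6** *Let $q\ge2$, $\tau=\frac2{3(q-1)}$ and $\theta=\frac{2}{15(q-1)\sqrt n}$. From any strictly feasible point with $\sigma(X^0,S^0;\mu^0)<\tau$, Algorithm 1 finds an $\epsilon$-optimal solution in*

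$$\mathscr O\Big(q\sqrt n\,\log\frac{\langle X^0,S^0\rangle}{\epsilon}\Big)$$

*iterations.*

**Remark 4.7** The case $q=1$, for which (1.1) is not admissible, is the method of [12]. The argument above covers it with $0<\tau\le\frac23$ and $0<\theta\le\tau/(5\sqrt n)$. Here $\varphi(t)=t-1$ and $W=I$. For $\sigma<1$ the step is strictly feasible, and (4.1) reads $u_i^2=1-r_i$. Hence $\langle X_+,S_+\rangle\le n\mu$ and $|\varphi(u_i)|\le r_i$, so that $\sigma(X_+,S_+;\mu)\le\sigma^2$. Lemma 4.3 holds with the same proof. The induction of Theorem 4.4 then gives at most $1+\lceil\theta^{-1}\log(\langle X^0,S^0\rangle/\epsilon)\rceil$ iterations for $0<\epsilon<\langle X^0,S^0\rangle$.

## 5 Comparison with the earlier analysis

The proof is shorter than that of [11] in four places.

- **The scalar estimate.** The first two inequalities of Lemma 2.1 are equivalent to [11, Lemma 2.5], which is obtained there by a case distinction on $q$ and a long polynomial expansion. Here they follow from the mean inequality and one tangent line.
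- **Strict feasibility.** This is immediate from $W\succeq I$ and $\|R\|_F<1$. No continuation in the step length and no lemma on skew-symmetric perturbations is needed.
- **Quadratic convergence.** The relations (4.1) bound $\varphi(u_i)$ directly, so there is no conversion to and from a second proximity measure. Together with the third inequality of Lemma 2.1, they give the constant $q-1$. The constant in [11, Corollary 4.5] is at least $\frac12((q-1)^2+1)\ge q-1$.
- **The parameters.** Invariance of the neighborhood reduces to $\frac23+\frac15=1-\frac2{15}$, for all $q\ge2$ at once.

The smaller convergence constant also closes a gap in the proof of [11, Lemma 4.7], where two steps do not hold as printed. First, that proof uses $l(\beta(q))<l(1)$, although $l$ is decreasing and $\beta(q)<1$. Second, it needs $m(q)\le2$, where

$$m(q)=\Big(2+\frac a{2N}-\frac2a\Big)\sqrt{\frac N{N-1}},\qquad a=(q-1)^2+2,\quad N=(2q-1)^3-5q.$$

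However, $m(q)>2$ whenever $a^2>4N$, for example at $q=41$. Theorem 4.4 and the proof of Corollary 4.5 show that the intended conclusion is nevertheless true: the parameters (1.1) preserve the condition $\sigma<\tau$.

## 6 Conclusion

We have reduced the analysis of the full NT step for $\psi(t)=t^{q/2}$ to a scalar Newton inequality and an eigenvalue comparison. For integers $q\ge2$ and strictly feasible starting points in the prescribed neighborhood, this proves the iteration bound of [11] with its original parameters. With a larger update parameter, the same proof gives a bound linear in $q$. We have not optimized the constants, and we do not claim that linear dependence on $q$ is best possible.
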